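# Variance Snapshots: Recovering Flow-Based Policies from Their Step-Size Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaFlow attaches a scalar conditional variance to a flow-based policy and uses it to choose step sizes. We ask whether this scalar already determines the policy. For bounded actions it does: the mean action and the variance at a single time determine the action distribution. A uniform error $\varepsilon$ in the variance changes the flow's marginal at that time by $O(\varepsilon\log(1/\varepsilon))$ in total variation. This bound is free of the dimension, and the logarithm is necessary. Without the mean or boundedness, the answer becomes arithmetic. A finite set of times identifies every discrete distribution that affinely spans $\mathbb R^d$ if and only if it has at least $d+3$ elements and four of its signal-to-noise ratios have an irrational cross-ratio. Finally, we exhibit two mutually singular policies, neither with an independent Gaussian coordinate, whose variances agree at all times. We classify all pairs with equal variances in dimensions one and two.

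| Action distribution | Variance observed at | What is determined |
|---|---|---|
| Bounded, with known mean | one time | the distribution |
| Bounded | two times | the distribution, up to shifts normal to its affine hull |
| Discrete, spanning $\mathbb R^d$ | $d+3$ times with an irrational cross-ratio | the distribution; both conditions are necessary |
| Arbitrary | all times | the distribution, up to Gaussian convolution |

*Table 1: What the scalar variance reveals about a policy.*

## 1 Introduction

A flow-based policy generates an action by integrating a velocity field from Gaussian noise. AdaFlow, introduced by Hu et al. [1], also learns the conditional variance $\sigma^2(x,t)$ of the regression target and takes Euler steps of length $\eta/\sigma$. The velocity has $d$ components and gives the direction of travel. The variance is a single number that sets the length of the step.

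Hu et al. show that the variance vanishes when the expert is deterministic, and they treat it as an indicator of how complex a state is. This suggests an inverse question: **can two different policies have the same variance, and at how many times must we observe it to tell them apart?**

Some information is clearly lost. All deterministic experts have zero variance, and the variance of a Gaussian expert depends only on the eigenvalues of its covariance. One might expect a far larger loss in general, since the variance is only the trace of a $d\times d$ matrix.

We call the function $\sigma^2(\cdot,t)$ a *snapshot*. Our contributions are:

- For bounded actions, we recover the velocity from a snapshot by an explicit formula and prove a dimension-free stability bound of optimal order. The length of AdaFlow's second step, as a function of the seed, already determines the action distribution up to translation.
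- We determine exactly which finite sets of times identify all members of a class that includes the bounded and the discrete distributions spanning $\mathbb R^d$. No grid of rational times does so, however fine it is.
- We show that even the full variance field has ambiguities beyond Gaussian factors. We constrain them in every dimension and list them for $d\le2$.

## 2 Related Work

**Conditional Moments in Gaussian Noise.** The velocity of rectified flow [2] is an affine function of a posterior mean. The posterior mean at one noise level determines the prior [3, Corollary 3], and its derivatives give the higher posterior moments [3, 4]. These results start from the whole vector field, whereas we observe only its divergence. Our starting point is the identity of Hatsell and Nolte [5], which says that the posterior variance is the Laplacian of a log-likelihood ratio. We thus face a Poisson equation without boundary data, and must decide which harmonic ambiguities come from probability distributions at several noise levels at once. Liu [6] studies a different rigidity question across noise levels, namely when a single regularizer reproduces several posterior means.

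**Uniqueness from Finitely Many Views.** Our arithmetic criterion has analogues in other inverse problems. X-rays in four directions with a transcendental cross-ratio determine a planar convex body [7]. The moduli of three fractional Fourier transforms never determine all signals [8], and the Zak transform gives further counterexamples under rationality conditions on the angles [9]. Our lattice examples resemble the latter. We use none of these theorems, but we borrow two other ideas. The extraction of cross-ratios from a space of rational functions follows the attack on Reed–Solomon codes in [10]. The logarithm in our stability bound comes from the classical failure of a bounded Laplacian to give a bounded Hessian [11].

## 3 Recovering a Policy from Its Variance

### 3.1 The Variance of a Flow-Based Policy

We fix the state and omit it from the notation. Let $a\sim\mu$ be the expert action in $\mathbb R^d$, let $x_0\sim\mathcal N(0,I)$ be independent of it, and put $x_t=ta+(1-t)x_0$. For $t\in(0,1)$, the optimal velocity and the variance of [1] are
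$$
v_\mu(x,t)=\mathbb E[a-x_0\mid x_t=x],\qquad
\sigma^2_\mu(x,t)=\mathbb E\big[\,|a-x_0-v_\mu(x,t)|^2\mid x_t=x\big].
$$
Write $\gamma=t^2/(1-t)^2$ for the signal-to-noise ratio, and set
$$
L_\mu(\theta,\gamma)=\int e^{\langle\theta,a\rangle-\gamma|a|^2/2}\,\mu(da),\qquad \Lambda_\mu=\log L_\mu .
$$
The law of $a$ given $x_t=x$ is proportional to $e^{\langle\theta,a\rangle-\gamma|a|^2/2}\mu(da)$, where $\theta=tx/(1-t)^2$. It has all moments, so we need no moment assumption on $\mu$. Since $a-x_0=(a-x_t)/(1-t)$,
$$
v_\mu(x,t)=\frac{\nabla\Lambda_\mu(\theta,\gamma)-x}{1-t},\qquad
\sigma_\mu^2(x,t)=\frac{\Delta\Lambda_\mu(\theta,\gamma)}{(1-t)^2}. \tag{1}
$$
Here $\nabla$ and $\Delta$ act on $\theta$.

Throughout, Gaussians may be degenerate. A *projection* of $\mu$ is the law of $\langle e,a\rangle$ for a unit vector $e$. We write $W(m,b)\mu$ for the measure obtained by translating $\mu$ by $m$ and then multiplying by $e^{\langle b,\cdot\rangle}$.

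### 3.2 What One Snapshot Determines

**Proposition 3.1.** *Let $\mu,\nu$ be probability distributions on $\mathbb R^d$ and let $t\in(0,1)$. Their snapshots at $t$ agree on a set of positive Lebesgue measure if and only if*
$$
\Lambda_\nu(\theta,\gamma)-\Lambda_\mu(\theta,\gamma)=\tfrac12\theta^\top D\theta+\langle m,\theta\rangle+\mathrm{const} \tag{2}
$$
*for some vector $m$ and symmetric matrix $D$ with $\operatorname{tr}D=0$. If $d=1$, or if no projection of $\mu$ is equivalent to Lebesgue measure, then $D=0$. When $D=0$, condition (2) is equivalent to*
$$
\nu\propto W(m,\gamma m)\mu. \tag{3}
$$
*In particular, a distribution of bounded support is determined by its mean and one snapshot. Two snapshots determine it up to translations normal to its affine hull.*

The proof is in Appendix A.1. The mean is the action produced by a single Euler step from $t=0$.

**The Second Step Reveals the Policy.** At $t=0$ the variance does not depend on the seed $z_0$. With exact networks, AdaFlow's first step therefore ends at a deterministic time $t_1$, at the point $(1-t_1)z_0+t_1\mathbb Ea$. Unless it is clipped, the second step has length
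$$
\eta\big/\sigma_{\mu^\circ}\big((1-t_1)z_0,\;t_1\big),
$$
where $\mu^\circ$ is the centered action distribution. Suppose two bounded experts give the same $t_1<1$ and the same unclipped second step on a set of seeds of positive probability. By Proposition 3.1, they are translates of each other.

**Reconstruction and Stability.** Let $g\sim\mathcal N(0,I)$. For bounded $\mu$, put $\mathsf s=\mathbb E\,\arg\max_{a\in\operatorname{supp}\mu}\langle g,a\rangle$. This is the Steiner point of the convex hull of the support.

**Proposition 3.2.** *If $\mu$ has bounded support, then for all $x$ and all $t\in(0,1)$,*
$$
v_\mu(x,t)=\frac{\mathsf s-x}{1-t}-\frac{t}{1-t}\lim_{r_1\to\infty}\int_0^{r_1}\mathbb E\big[g\,\sigma^2_\mu(x+rg,t)\big]\,dr .
$$

The velocity is thus the straight flow toward one fixed point, plus a linear transform of the variance. This representation leads to a quantitative form of uniqueness. Let $p_t^\mu$ be the law of $x_t$.

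**Proposition 3.3.** *Let $\mu,\nu$ be supported in $\{|a|\le R\}$ and have the same mean. Suppose that $\sup_x|\sigma_\mu^2(x,t)-\sigma_\nu^2(x,t)|\le\varepsilon$ at one time $t\in(0,1)$, and put $\varrho=Rt/(1-t)$. Then, in every dimension,*
$$
\mathrm{TV}(p_t^\mu,p_t^\nu)\le(2+\varrho^2)\,\varepsilon\,\Big(1+\log_+\frac{\varrho}{\varepsilon}\Big).
$$
*Conversely, let $d\ge2$, $R=1$ and $t=1/2$. For every small enough $\varepsilon$, some such pair has $\mathrm{TV}(p_t^\mu,p_t^\nu)\ge c\,\varepsilon\log(1/\varepsilon)$, where $c>0$ is universal.*

Both propositions are proved in Appendix A.2.

### 3.3 How Many Snapshots Are Needed

We now observe the variance alone and allow unbounded actions. Call $\mu$ *rough* if it is not supported in a hyperplane and none of its projections is equivalent to Lebesgue measure. A distribution that affinely spans $\mathbb R^d$ is rough if it has bounded support or at least one atom.

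A set of times *identifies* $\mu$ if no other probability distribution, rough or not, has the same snapshots at all of those times.

**Proposition 3.4.** *Let $t_1,\dots,t_n\in(0,1)$ be distinct, with signal-to-noise ratios $\gamma_1,\dots,\gamma_n$. These times identify every rough distribution on $\mathbb R^d$ if and only if $n\ge d+3$ and*
$$
\frac{(\gamma_k-\gamma_i)(\gamma_l-\gamma_j)}{(\gamma_l-\gamma_i)(\gamma_k-\gamma_j)}\notin\mathbb Q\qquad\text{for some distinct } i,j,k,l. \tag{4}
$$
*When the criterion fails, there is a counterexample consisting of two discrete distributions. For $d=1$, the statement also holds with "non-Gaussian" in place of "rough".*

The proof is in Appendix A.3. The idea is that two representations of $\nu$ in the form (3) give a symmetry of $\mu$. These symmetries form a lattice. Matching many snapshots places many points of a rational curve in that lattice, which forces their cross-ratios to be rational.

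### 3.4 What All Snapshots Determine

Call $\mu$ and $\nu$ *twins* if $\sigma_\mu^2=\sigma_\nu^2$ on $\mathbb R^d\times(0,1)$. For a symmetric $2\times2$ matrix $\Sigma$, let $\Sigma^\perp=(\operatorname{tr}\Sigma)I-\Sigma$. This is $\Sigma$ rotated by a right angle.

**Proposition 3.5.** *In any dimension, twins $\mu,\nu$ have the following two properties.*

1. *Their characteristic functions satisfy $\hat\nu(\xi)=\hat\mu(\xi)\,e^{i\langle m,\xi\rangle-\xi^\top D\xi/2}$ for some $m$ and some symmetric traceless $D$.*
2. *If $\mu\ne\nu$, then for every $t\in(0,1)$ there is an $x$ such that the law of $a\sim\mu$ given $x_t=x$ has a Gaussian projection.*

*For $d\le2$, two distributions are twins if and only if they have one of the following forms.*

- ***Gaussian factor.*** *For some subspace $V$, we have $\mu=\rho\otimes N$ and $\nu=\rho\otimes N'$ on $V^\perp\oplus V$, where $N,N'$ are Gaussians whose covariances have the same eigenvalues.*
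- ***Cross.*** *The dimension is two, and*
$$
\mu=\sum_{j=1}^2w_j\,\mathcal N(\alpha+\Sigma_j\vartheta,\Sigma_j),\qquad
\nu=\sum_{j=1}^2w_j\,\mathcal N(\alpha+\Sigma_j'\vartheta,\Sigma_j').
$$
*Here $\alpha,\vartheta\in\mathbb R^2$, the covariances $\Sigma_1,\Sigma_2$ have the same eigenvalues, $\Sigma_1'=\Sigma_2^\perp$ and $\Sigma_2'=\Sigma_1^\perp$.*

The proof is in Appendix A.4. By the first property, the variance field determines all cumulants of order three and higher whenever they exist.

## 4 Examples

Each of the three ambiguities can be seen in closed form.

### 4.1 Two Modes

**One snapshot confuses a shift with a change of weights.** In the regression task of [1], the expert chooses $\pm c$ with equal probability. By (3), an expert choosing $m\pm c$ with odds $e^{2\gamma mc}:1$ has the same snapshot at signal-to-noise ratio $\gamma$. If $m\neq0$, any second snapshot separates the two.

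### 4.2 Actions on a Lattice

**Disjoint action sets can agree at three times.** Let
$$
\mu\propto\sum_{a\in\mathbb Z}e^{-a^2/2}\delta_a,\qquad
\nu\propto\sum_{a\in\mathbb Z+2/3}e^{-(a-10/3)^2/2}\delta_a .
$$
Condition (3) requires $m\in\mathbb Z+2/3$ and $(1+\gamma)m=10/3$. The snapshots therefore agree exactly at $t=1/3,\,1/2,\,2/3$. If we add $t=1/\sqrt2$, for which $\gamma=3+2\sqrt2$, the four times identify every non-Gaussian scalar policy.

### 4.3 Crossing Lines

**Mutually singular policies can agree at all times.** Let $\zeta$ be a standard normal scalar. Let $\mu$ be the law of $\zeta\,(2,\pm1)$ and $\nu$ the law of $\zeta\,(1,\pm2)$, with an independent fair sign. With $u=1+5\gamma$,
$$
L_\mu=\frac1{\sqrt u}\,e^{(4\theta_1^2+\theta_2^2)/(2u)}\cosh\frac{2\theta_1\theta_2}{u},\qquad
L_\nu=\frac1{\sqrt u}\,e^{(\theta_1^2+4\theta_2^2)/(2u)}\cosh\frac{2\theta_1\theta_2}{u}.
$$
The difference $\Lambda_\nu-\Lambda_\mu=3(\theta_2^2-\theta_1^2)/(2u)$ is harmonic. The two experts act along different pairs of lines and have the same variance field.

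## 5 Conclusion

For bounded actions, AdaFlow's variance together with the mean action describes the policy completely, and it controls the flow's marginals with the sharp modulus $\varepsilon\log(1/\varepsilon)$. For unbounded actions, identifiability from the variance alone depends on the arithmetic of the observation times, and it can fail even when all times are observed.

These results have three limits. The stability bound assumes a uniform error, which is stronger than a small training loss. For $d\ge2$, the finite-time criterion is proved only for rough distributions. For $d\ge3$, we give necessary conditions on twins but no complete list.

## A Appendix

### A.1 Proof of Proposition 3.1

Let $\mu_\gamma$ be the probability measure proportional to $e^{-\gamma|a|^2/2}\mu$. Up to an additive constant, $\Lambda_\mu(\cdot,\gamma)$ is its cumulant generating function. This function is real analytic and convex. Convexity and completing the square give
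$$
-C(1+|\theta|)\le\Lambda_\mu(\theta,\gamma)\le|\theta|^2/(2\gamma).
$$
If two snapshots agree on a set of positive measure, they agree everywhere by analyticity. By (1), $\Lambda_\nu-\Lambda_\mu$ is then harmonic, and it has at most quadratic growth. Liouville's theorem gives (2). The converse follows from (1).

Suppose $D\ne0$. Since $\operatorname{tr}D=0$, we have $d\ge2$, and $D$ has a unit eigenvector $e$ with eigenvalue $-\beta<0$. Along $\theta=re$, equation (2) reads
$$
\Lambda_\mu=\Lambda_\nu+\beta r^2/2+(\text{affine in }r).
$$
The projection of $\mu_\gamma$ on $e$ is therefore a convolution with a nondegenerate Gaussian, so it has a positive density. As $\mu$ and $\mu_\gamma$ have the same null sets, the projection of $\mu$ on $e$ is equivalent to Lebesgue measure.

When $D=0$, equation (2) says that $\nu_\gamma$ is the translate of $\mu_\gamma$ by $m$. Multiplying by $e^{\gamma|a|^2/2}$ shows that this is equivalent to (3).

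Now let $\mu$ have bounded support, so that (3) applies. Tilting by $e^{\gamma\langle m,a\rangle}$ cannot decrease the mean of $\langle m,a\rangle$. Hence
$$
\langle m,\mathbb E_\nu a-\mathbb E_\mu a\rangle\ge|m|^2,
$$
and equal means force $m=0$.

If (3) holds for $(m_1,\gamma_1)$ and $(m_2,\gamma_2)$ with $\gamma_1\neq\gamma_2$, comparing the compact supports gives $m_1=m_2=m$. Then $e^{(\gamma_1-\gamma_2)\langle m,a\rangle}$ is constant $\mu$-almost surely. So $m$ is normal to the affine hull, and $\nu$ is the translate of $\mu$ by $m$. Conversely, every such translate satisfies (3) for all $\gamma$. ∎

### A.2 Proof of Proposition 3.2 and Proposition 3.3

For bounded support, all derivatives of $\Lambda_\mu(\cdot,\gamma)$ of positive order are bounded, since they are cumulants of a bounded variable. This justifies the Gaussian integrations by parts below.

**The formula.** Integrating by parts twice gives
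$$
\frac{d}{dr}\mathbb E\,\nabla\Lambda_\mu(\theta+rg)=r\,\mathbb E\,\nabla\Delta\Lambda_\mu(\theta+rg)=\mathbb E\big[g\,\Delta\Lambda_\mu(\theta+rg)\big].
$$
For almost every $g$, the function $\langle g,\cdot\rangle$ has a unique maximizer on the support, and the tilted mean $\nabla\Lambda_\mu(\theta+rg)$ tends to it as $r\to\infty$. By bounded convergence, $\mathbb E\,\nabla\Lambda_\mu(\theta+rg)\to\mathsf s$. Integrate in $r$, rescale $r$ by $t/(1-t)^2$, and apply (1). ∎

**The upper bound.** Put $\lambda=t/(1-t)$. Let $p,q$ be the densities of $x_t/(1-t)=\lambda a+x_0$ under $\mu,\nu$, and let $f=\log(q/p)$. Then $f(y)=(\Lambda_\nu-\Lambda_\mu)(\lambda y,\gamma)$, so
$$
|\nabla f|\le2\varrho,\qquad|\Delta f|\le t^2\varepsilon\le\varepsilon .
$$

*Step 1: smoothing $f$ makes its Hessian small.* Let $f_r(y)=\mathbb Ef(y+rg)$. We have $\partial_rf_r=r\,\mathbb E\Delta f(y+rg)$, and hence $|f_1-f|\le\varepsilon/2$. Also,
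$$
\nabla^2f_r=\frac1r\,\mathbb E\big[\nabla f(y+rg)\,g^\top\big],\qquad
\partial_r\nabla^2f_r=\frac1r\,\mathbb E\big[(gg^\top-I)\,\Delta f(y+rg)\big].
$$
Test both matrices against a symmetric $M$ of Frobenius norm one. Since $\mathbb E|Mg|^2=1$ and $\mathbb E(g^\top Mg-\operatorname{tr}M)^2=2$, their Frobenius norms are at most $2\varrho/r$ and $\sqrt2\,\varepsilon/r$ respectively. Integrating from $r=1$ to $r=\max(1,\varrho/\varepsilon)$ gives
$$
\sup_y\|\nabla^2f_1(y)\|_F\le H:=2\varepsilon\big(1+\log_+(\varrho/\varepsilon)\big).
$$

*Step 2: $f$ is nearly affine.* Choose an affine function $\ell$ such that, with $u=f_1-\ell$, the function $\bar u(w)=\mathbb Eu(w+g)$ and its gradient vanish at $0$. For $|w|\le\varrho$ we then have $|\bar u(w)|\le H\varrho^2/2$ and $|\nabla\bar u(w)|\le H\varrho$. The Gaussian Poincaré inequality, applied to $u$ and then to $\nabla u$, gives
$$
\mathbb E\,u(w+g)^2\le\bar u(w)^2+|\nabla\bar u(w)|^2+H^2\le H^2(1+\varrho^2/2)^2 .
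$$
Both $p$ and $q$ are mixtures of $\mathcal N(w,I)$ with $|w|\le\varrho$. In both $L^2(p)$ and $L^2(q)$, the norm of $f-\ell$ is therefore at most
$$
B:=\varepsilon/2+H(1+\varrho^2/2).
$$

*Step 3: equal means remove the affine part.* We have $\int(q-p)\ell=0$. Put $\chi=\int(q-p)^2/(p+q)$. The inequality between the logarithmic and arithmetic means, followed by Cauchy–Schwarz, gives
$$
2\chi\le\int(q-p)f=\int(q-p)(f-\ell)\le\sqrt{2\chi}\,B .
$$
Thus $\mathrm{TV}(p,q)\le\frac12\sqrt{2\chi}\le B/2$, which implies the stated bound.

**The lower bound.** It suffices to work in a coordinate plane. Let $U$ and $U_{ji}$ be independent and uniform on the unit circle. Put $M=\operatorname{diag}(2,1)$ and $M'=\operatorname{diag}(1,2)$. For $J\ge1$, set $\delta=2^{-J-2}$ and
$$
Y=\delta\sum_{j=1}^J2^{-j}\sum_{i=1}^{4^j}U_{ji}.
$$
Let $\mu$ and $\nu$ be proportional to $e^{|a|^2/2}$ times the laws of $MY$ and $M'Y$. Both are symmetric, so they have mean zero. Both lie in the unit ball, because $|Y|\le1/2$. At $t=1/2$ we have $\gamma=1$ and
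$$
\Delta(\Lambda_\mu-\Lambda_\nu)(\theta,1)=\delta^2\sum_{j=1}^J\psi(\delta2^{-j}\theta),\qquad
\psi(\theta)=\Delta\log\frac{\mathbb Ee^{\langle\theta,MU\rangle}}{\mathbb Ee^{\langle\theta,M'U\rangle}} .
$$

The function $\psi$ is smooth, and $\psi(0)=0$ because $MU$ and $M'U$ have the same total variance. By Laplace's method, the uniform law on the circle tilted by $e^{\langle w,\cdot\rangle}$ has total variance $O(1/|w|)$. Hence $|\psi(\theta)|\le C\min(|\theta|,1/|\theta|)$. The dyadic sum is then bounded uniformly in $\theta$ and $J$, so the snapshots differ by at most $C'\delta^2$.

On the other hand, $\operatorname{Cov}Y=\frac12J\delta^2I$ and $\mathbb E|Y|^4=O(J^2\delta^4)$. Taylor expansion gives
$$
\int(1-\cos a_1)\,d\mu=J\delta^2+O(J^2\delta^4),\qquad
\int(1-\cos a_1)\,d\nu=\tfrac14J\delta^2+O(J^2\delta^4).
$$
Adding $x_0$ multiplies the expectation of the cosine by $e^{-1/2}$. The total variation distance is therefore at least $c'J\delta^2$ for large $J$. Take the least $J$ with $C'\delta^2\le\varepsilon$. Then $\delta^2\asymp\varepsilon$ and $J\asymp\log(1/\varepsilon)$. ∎

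### A.3 Proof of Proposition 3.4

**Sufficiency.** Let $\mu$ be rough, or non-Gaussian if $d=1$. In either case it has no Gaussian projection. Suppose that $n\ge d+3$ and that some $\nu\ne\mu$ has the same $n$ snapshots. We show that all the cross-ratios are rational.

By Proposition 3.1, $\nu\propto W(P_i)\mu$ with $P_i=(m_i,\gamma_im_i)$. All differences $P_i-P_j$ therefore lie in the group $\mathcal G$ of Lemma A.1 below. By that lemma, the vector $c=(S+\gamma_iI)m_i$ does not depend on $i$. It is nonzero, because $\nu\neq\mu$.

Write $c=c_1+\dots+c_r$, where the $c_j$ are nonzero eigenvectors of $S$ with distinct eigenvalues $s_j\ge0$. Then $1\le r\le d$, and
$$
m_i=\sum_{j=1}^r\frac{c_j}{\gamma_i+s_j},\qquad\gamma_im_i=c-Sm_i .
$$
Let $\mathcal U\subset\mathbb R^n$ consist of the vectors $(\ell(P_i))_{i\le n}$, where $\ell$ ranges over affine functions on $\mathbb R^{2d}$. With $\Pi(\gamma)=\prod_{j\le r}(\gamma+s_j)$, partial fractions give
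$$
\mathcal U=\big\{(\pi(\gamma_i)/\Pi(\gamma_i))_{i\le n}:\ \pi\text{ a polynomial of degree at most }r\big\}. \tag{5}
$$

Since $\mathcal G$ is discrete, it has a $\mathbb Z$-basis that is linearly independent over $\mathbb R$. The differences $P_i-P_1$ have integer coordinates in this basis. Hence $\mathcal U$ is spanned by integer vectors.

Take any four indices and label them $1,2,3,4$. As $n\ge r+3$, we can choose a set $K$ of $r-1$ further indices. For $k=1,2$, the vectors of $\mathcal U$ that vanish on $K\cup\{k\}$ form a line. By (5), this line is spanned by
$$
u^{(k)}_i=\frac{(\gamma_i-\gamma_k)\prod_{l\in K}(\gamma_i-\gamma_l)}{\Pi(\gamma_i)} .
$$
The line is defined by rational equations, so $u^{(k)}_3/u^{(k)}_4\in\mathbb Q$. Dividing the ratio for $k=1$ by the ratio for $k=2$ gives
$$
\frac{(\gamma_3-\gamma_1)(\gamma_4-\gamma_2)}{(\gamma_4-\gamma_1)(\gamma_3-\gamma_2)}\in\mathbb Q .
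$$
Thus (4) fails.

**Necessity.** It is enough to find $S\succ0$, $c\ne0$ and a full-rank lattice $\mathcal Z$ such that the points $m_i=(S+\gamma_iI)^{-1}c$ are all congruent modulo $\mathcal Z$. Given these, set
$$
\mu\propto\sum_{a\in\mathcal Z}e^{-a^\top Sa/2}\delta_a,\qquad
\nu\propto\sum_{a\in\mathcal Z+m_1}e^{-a^\top Sa/2+\langle c,a\rangle}\delta_a .
$$
These distributions are rough and distinct. Completing the square shows that $\nu_{\gamma_i}$ is the translate of $\mu_{\gamma_i}$ by $m_i$, so all $n$ snapshots agree.

*Case 1: $n\ge4$ and all cross-ratios are rational.* Let $\phi$ be the real Möbius map sending $\gamma_1,\gamma_2,\gamma_3$ to $0,1,\infty$. It sends every $\gamma_i$ into $\mathbb Q\cup\{\infty\}$. Choose $s>0$ with $\phi(-s)\in\mathbb Q$. Then
$$
\frac1{\phi(\gamma)-\phi(-s)}=\alpha+\frac{\beta}{\gamma+s}
$$
for some real $\alpha$ and $\beta\ne0$, and the left side is rational at every $\gamma_i$. Let $N$ be a common denominator of these values. Take $S=sI$, $c=N\beta e_1$ and $\mathcal Z=\mathbb Z^d$.

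*Case 2: $n\le d+2$.* By adding times, we may assume $n=d+2$. For a polynomial $\Pi$ of degree at most $d$, put
$$
\omega_i=\Pi(\gamma_i)\Big/\prod_{k\ne i}(\gamma_i-\gamma_k).
$$
Divided differences of order $d+1$ annihilate such polynomials. So $\Pi\mapsto\omega$ is a linear isomorphism onto the hyperplane $\{\sum_i\omega_i=0\}$. The polynomials with $d$ distinct negative roots $-s_1,\dots,-s_d$ form a nonempty open set. One of them therefore has $\omega\in\mathbb Q^n$, and every $\omega_i$ is then nonzero.

Take $S=\operatorname{diag}(s_1,\dots,s_d)$ and $c=(1,\dots,1)$. As in (5), the $m_i$ affinely span $\mathbb R^d$. Applying the divided difference to each $\Pi(\gamma)/(\gamma+s_j)$ gives $\sum_i\omega_im_i=0$. Thus $m_{d+2}-m_1$ is a rational combination of $m_2-m_1,\dots,m_{d+1}-m_1$, and these $d$ vectors form a basis. All the differences lie in one full-rank lattice. ∎

**Lemma A.1.** *Suppose that $\mu$ has no Gaussian projection. Then $\mathcal G=\{(m,b):W(m,b)\mu\propto\mu\}$ is a discrete subgroup of $\mathbb R^{2d}$. There is a symmetric $S\succeq0$ such that $b=-Sm$ for all $(m,b)\in\mathcal G$.*

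*Proof.* On Radon measures,
$$
W(m,b)W(m',b')=e^{-\langle b',m\rangle}\,W(m+m',b+b'). \tag{6}
$$
So $\mathcal G$ is a subgroup. It is closed, because $W(m,b)\mu$ is nonzero and vaguely continuous in $(m,b)$. Applying two elements of $\mathcal G$ to $\mu$ in both orders gives
$$
\langle b',m\rangle=\langle b,m'\rangle\qquad\text{on }\mathcal G. \tag{7}
$$

If $W(m,b)\mu=\kappa\mu$, then every Borel set $E$ satisfies $\kappa\,\mu(E+m)=e^{\langle b,m\rangle}\int_Ee^{\langle b,a\rangle}d\mu$. By (6), the corresponding constant for $(-m,-b)$ is $e^{\langle b,m\rangle}/\kappa$. Multiply the two identities and write $\mathsf q(m,b)=-\langle m,b\rangle$ to obtain
$$
\mu(E+m)\,\mu(E-m)=e^{-\mathsf q}\int_Ee^{\langle b,a\rangle}d\mu\int_Ee^{-\langle b,a\rangle}d\mu\ \ge\ e^{-\mathsf q}\mu(E)^2. \tag{8}
$$
For $E=\mathbb R^d$ and independent $a,a'\sim\mu$, the equality becomes
$$
\mathbb E\,e^{\langle b,a-a'\rangle}=e^{\mathsf q(m,b)}. \tag{9}
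$$

If $\mathcal G$ is not discrete, it contains a line $\mathbb R(m,b)$. Here $b\ne0$, since a probability measure is not translation invariant. Applying (9) along the line shows that $\langle b,a-a'\rangle$ is Gaussian. Cramér's theorem states that independent summands of a Gaussian variable are Gaussian. So $\langle b,a\rangle$ is Gaussian, a contradiction.

Next, the left side of (9) equals $\mathbb E\cosh\langle b,a-a'\rangle$. This is at least one, and it tends to infinity with $|b|$ because $\mu$ is not supported in a hyperplane. Hence $\mathsf q\ge0$ on $\mathcal G$, and a bound on $\mathsf q$ bounds $b$. It also bounds $m$, by (8) with $E$ a ball of positive mass. So $\mathsf q$ has finite sublevel sets on $\mathcal G$.

It follows that $\mathsf q$ is positive definite on the real span of $\mathcal G$. Indeed, it is semidefinite there by homogeneity and density. If it had a null line, infinitely many points of $\mathcal G$ would lie within a bounded distance of that line, and $\mathsf q$ would be bounded on them.

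If $\mathcal G=\{0\}$, take $S=0$. Otherwise let the columns of $\mathsf M$ and $\mathsf B$ be the two parts of a basis of $\mathcal G$. The matrix $\Gamma=-\mathsf B^\top\mathsf M$ is symmetric by (7), and it is positive definite. Then $S=\mathsf B\Gamma^{-1}\mathsf B^\top$ satisfies $S\succeq0$ and $S\mathsf M=-\mathsf B$. ∎

### A.4 Proof of Proposition 3.5

Let $\mu,\nu$ be twins. Write $L=L_\mu$ and $k=\Lambda_\nu-\Lambda_\mu$. By (2), $k$ is a harmonic quadratic polynomial in $\theta$, with coefficients $D_\gamma,m_\gamma$ that are smooth in $\gamma$.

Both $L$ and $e^kL$ are annihilated by $\partial_\gamma+\frac12\Delta$. Therefore
$$
\nabla k\cdot\nabla L=QL,\qquad Q:=-\partial_\gamma k-\tfrac12|\nabla k|^2, \tag{10}
$$
where $Q$ has degree at most two in $\theta$. Applying the same operator to (10) gives
$$
\operatorname{tr}(D_\gamma\nabla^2L)=\nabla(Q-\partial_\gamma k)\cdot\nabla L+\big(\partial_\gamma Q+\tfrac12\Delta Q\big)L. \tag{11}
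$$

**Property 1.** Analytic continuation of (2) gives
$$
\hat\nu_\gamma(\xi)=\hat\mu_\gamma(\xi)\,e^{i\langle m_\gamma,\xi\rangle-\xi^\top D_\gamma\xi/2}.
$$
As $\gamma\to0$, we have $\mu_\gamma\to\mu$ and $\nu_\gamma\to\nu$ in total variation. Taking logarithms on a small ball around $\xi=0$ shows that $m_\gamma$ and $D_\gamma$ converge. We may then pass to the limit for every $\xi$.

**Property 2.** Fix $\gamma$. Since $\mu\ne\nu$, the field $\nabla k=D_\gamma\theta+m_\gamma$ is not identically zero. Choose $\theta_0$ such that $m_*=\nabla k(\theta_0)$ lies in $\ker D_\gamma$.

If $m_*\ne0$, take $e=m_*/|m_*|$, so that $\nabla k(\theta_0+re)=|m_*|e$. Otherwise, take a unit eigenvector $e$ of $D_\gamma$ with eigenvalue $\beta\ne0$, so that $\nabla k(\theta_0+re)=\beta re$.

In both cases, (10) shows that $r\mapsto\Lambda_\mu(\theta_0+re,\gamma)$ is a polynomial of degree at most three. It is convex, so its degree is at most two. The posterior at $\theta_0$ thus has a Gaussian projection on $e$.

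**The listed pairs are twins.** The variance is additive over orthogonal products. For $\mathcal N(a,\Sigma)$ it equals $(1-t)^{-2}\operatorname{tr}[\Sigma(I+\gamma\Sigma)^{-1}]$. Two Gaussians are therefore twins exactly when their covariances have the same eigenvalues. This covers the first form.

For the cross, put $\tau=1/\gamma$. For any two distributions, the log-ratio of the densities of $\nu*\mathcal N(0,\tau I)$ and $\mu*\mathcal N(0,\tau I)$ is
$$
h_\tau(x)=(\Lambda_\nu-\Lambda_\mu)(x/\tau,1/\tau).
$$
They are twins exactly when every $h_\tau$ is harmonic.

Let $\Sigma,\Sigma'$ be $2\times2$ covariances with the same eigenvalues. The log-ratio of the densities of $\mathcal N(\alpha+\Sigma'\vartheta,\Sigma'+\tau I)$ and $\mathcal N(\alpha+\Sigma\vartheta,\Sigma+\tau I)$ is
$$
\frac{z^\top(\Sigma'-\Sigma)z}{2\det(\Sigma+\tau I)}-\frac12\vartheta^\top(\Sigma'-\Sigma)\vartheta,\qquad z=x-\alpha+\tau\vartheta. \tag{12}
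$$
This follows from $(\Sigma+\tau I)^{-1}=(\Sigma^\perp+\tau I)/\det(\Sigma+\tau I)$. For a cross, $\Sigma_j'-\Sigma_j=(\operatorname{tr}\Sigma_1)I-\Sigma_1-\Sigma_2$, which is traceless and independent of $j$. So (12) is the same harmonic function for both components, and it equals $h_\tau$.

It remains to show that there are no other twins for $d\le2$.

**Case 1: $D_\gamma=0$ for all $\gamma$.** This case covers $d=1$. By (3), for every $\gamma$,
$$
\nabla\Lambda_\nu(\theta,1)=m_\gamma+\nabla\Lambda_\mu\big(\theta+(\gamma-1)m_\gamma,\,1\big).
$$
Differentiating in $\gamma$ gives
$$
\nabla^2\Lambda_\mu(\cdot,1)\,e_\gamma\equiv-\partial_\gamma m_\gamma,\qquad e_\gamma=\partial_\gamma[(\gamma-1)m_\gamma].
$$
Let $V$ be the span of all the $m_\gamma$. The vectors $e_\gamma$ span $V$, and the right side lies in $V$. So $\Lambda_\mu(\cdot,1)$ is a quadratic polynomial on $V$ plus a function on $V^\perp$.

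Hence $\mu_1$, and with it $\mu$, is the product of a distribution on $V^\perp$ and a Gaussian on $V$. By (3), $\nu$ differs from $\mu$ only in the mean of this Gaussian.

**Case 2: $d=2$ and $D_\gamma\ne0$ for some $\gamma$.** Fix this $\gamma$, and choose orthonormal coordinates in which $D_\gamma=\beta\operatorname{diag}(1,-1)$. Let $\theta_0$ be the zero of $\nabla k$, and put $y=\theta-\theta_0$.

*Step 1: there are at most two Gaussian components.* Equation (10) reads
$$
\beta(y_1\partial_1-y_2\partial_2)\Lambda_\mu=Q.
$$
Every Taylor monomial of $\Lambda_\mu$ of degree at least three is therefore a power of $y_1y_2$. Since $L$ is entire,
$$
L=e^{\pi(y)}F(y_1y_2),
$$
where $\pi$ is a real polynomial of degree at most two, and $F$ is entire and positive on $\mathbb R$. Substituting into (11) gives
$$
(y_2^2-y_1^2)F''=R_1(y)F'+R_0(y)F
$$
with real polynomials $R_0,R_1$ of degree at most two.

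Set $y=(u/r,r)$ and compare the coefficients of $r^2$. This shows that $F$ solves a second-order homogeneous linear equation with constant real coefficients. A solution that is positive on all of $\mathbb R$ is a positive combination of one or two real exponentials. Consequently
$$
L(\theta_0+y,\gamma)=e^{\langle a_0,y\rangle}\sum_jc_j\,e^{y^\top C_jy/2},
$$
with $c_j>0$ and one or two distinct matrices $C_j$. Up to a constant factor, $L_\nu$ has the same form with $C_j+D_\gamma$ in place of $C_j$.

Both functions are bounded for imaginary $y$, so all these matrices are positive semidefinite. The posteriors at $\theta_0$ are thus Gaussian mixtures. Undoing the tilt turns each component into a finite measure with an exponential-quadratic density on an affine subspace, that is, a multiple of a Gaussian.

If there is one component, $\mu$ and $\nu$ are Gaussian twins and have the first form. Otherwise
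$$
\mu=\sum_{j=1}^2w_j\,\mathcal N(a_j,\Sigma_j),\qquad\nu=\sum_{j=1}^2w_j'\,\mathcal N(a_j',\Sigma_j'),
$$
with positive weights, $\Sigma_1\ne\Sigma_2$ and $\Sigma_1'\ne\Sigma_2'$.

*Step 2: the components match.* Exponentials of polynomials that are distinct modulo constants are linearly independent. For each $\tau$, multiplication by $e^{h_\tau}$ therefore carries the two weighted, smoothed components of $\mu$ to those of $\nu$. One of the two possible matchings occurs for uncountably many $\tau$, and then for all $\tau$ by analyticity. Label the components by this matching.

Since $h_\tau$ is harmonic, $\Sigma_j$ and $\Sigma_j'$ have the same eigenvalues. Letting $\tau\to\infty$ at $x=0$ gives $w_1'/w_1=w_2'/w_2$, so $w_j'=w_j$. Moreover,
$$
\nabla^2h_\tau=\frac{\Sigma_j'-\Sigma_j}{\det(\Sigma_j+\tau I)}\qquad(j=1,2),
$$
and this matrix is not identically zero. Thus $E=\Sigma_j'-\Sigma_j$ is nonzero and independent of $j$, and all four covariances have the same eigenvalues.

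*Step 3: the mixture is a cross.* Let $T_j$ be the traceless part of $\Sigma_j$. In the plane of traceless symmetric matrices, $T_1$ and $T_2$ are the two intersection points of two circles of equal radius centered at $0$ and $-E$. Hence $T_1+T_2=-E$. This says that $\Sigma_1'=\Sigma_2^\perp$ and $\Sigma_2'=\Sigma_1^\perp$.

Finally, $E$ is invertible, being a nonzero traceless symmetric $2\times2$ matrix. We can therefore write $a_j=\alpha_j+\Sigma_j\vartheta_j$ and $a_j'=\alpha_j+\Sigma_j'\vartheta_j$. By (12), the unique critical point of $h_\tau$ is $\alpha_j-\tau\vartheta_j$, for both $j$ and all $\tau$. So $\alpha_1=\alpha_2$ and $\vartheta_1=\vartheta_2$, and the pair is a cross. ∎
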